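# Localizing Thermal Sources in Space and Time from a Single Snapshot Through Weighted Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider point sources of heat in $\mathbb R^d$, $d\ge2$, with unknown positions, release times and signed amplitudes, inside a known space-time box. The temperature is sampled once, after the last possible release. Suppose that any two sources are at least $\Delta$ apart in space or $\Delta^2$ apart in time, where $\Delta$ is prescribed and may be arbitrarily small. We prove that total variation minimization with an explicit weight recovers the sources exactly from $O(\Delta^{-d-2})$ sensors, and amplifies noise by at most $\exp(O(\Delta^{-2}\log(1/\Delta)))$. In the worst case over this class, the sensor count and the exponent are optimal up to constant factors among all methods, convex or not, with the same observation time and sensor region. The unweighted program fails whenever a source lies in the interior of the box, and without separation no continuous weight recovers all positive configurations. We also prove exact and stable recovery of separated sources, without quantitative bounds, on every closed connected Riemannian manifold of dimension at least two.

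## 1 Introduction

Thermal measurements are often taken after the events of interest are over. A chip is imaged after several of its cores have fired, or a diffusing pollutant is sampled after several spills. One would like to know where each release took place, how strong it was, and also *when* it happened. A snapshot has only $d$ variables, while the source lives in $d+1$, and the forward map has a large null space. For instance, a point source leaves exactly the same snapshot as a suitable diffuse positive source of equal mass released later. We show that separated point sources can nevertheless be recovered by one convex program, and we determine the price in sensors and in precision.

### 1.1 Previous Works and Literature Review

Flinth and Hashemi [1] proposed total variation (TV) minimization for positive planar sources that are all released at one known time. From one snapshot on a uniform grid they obtain *soft recovery*: each source has a reconstructed one within the diffusion length, up to a logarithmic factor. For sources of equal strength, their sensor count is quadratic in the number of sources. An $\ell_1$ method on a grid had been studied in [2].

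For a common known release time, more has been proved since. Positive sources can be recovered exactly without separation [3, 4, 5]. Signed sources can be recovered if they are separated relative to the decay of the correlations of the measurement operator [6]. A moment-based approach is given in [7].

Unknown release times have mainly been approached through time series. The reciprocity-gap and Prony methods of [8, 9] test the data against solutions of the adjoint equation, and require observations around the sources while these become active.

A single snapshot is a mixture of Gaussians with unknown centers and widths. The closest guarantee for a convex program is therefore that of Giard, De Castro and Marteau [10], which builds on [11]. They treat positive mixtures with diagonal covariances, observed through random samples. Their components must be further apart than a threshold that is fixed by the model and grows with the number of components. Poon and Peyré [12] found that the behavior of two nearby components depends on their relative position in the center-width plane.

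Weights that normalize the atoms have been used against the depth bias of elliptic source problems [13, 14, 15]. They yield recovery of one source and of certain multi-source configurations. To our knowledge, no convex program was known to resolve heat sources with unknown release times at an arbitrarily fine scale from one snapshot.

### 1.2 Contributions

Our main contribution is Theorem 2.4. For $d\ge 2$ and each resolution $\Delta$, we give one weight and one grid of $O(\Delta^{-d-2})$ sensors that recover all $\Delta$-separated signed configurations in a given box, exactly and stably. Sources may share a position or a release time. Their number is unknown and may be of the same order as the number of sensors. In the plane, the sensor layout is that of [1].

Secondly, we prove matching lower bounds (Theorem 3.1). On this class, no method can use an order fewer measurements, or lower the order of the exponent in the noise amplification with the same sensor region and time. Within weighted TV minimization, this exponent is forced already by two sources. We also show that neither the weight nor the separation can be dropped (Proposition 3.2).

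Finally, a different construction gives a qualitative version on closed manifolds (Theorem 2.6).

Several ingredients are borrowed. We interpolate signs by peak functions and derivative corrections, as in [16, 11]. We use the Appell transform [17], complex exponential solutions in the manner of Calderón [18], and the Gaussian peaks of the Bargmann–Fock space [19]. Exponential weights in objective functionals are known from Klibanov's convexification [20], where they serve another purpose. The main new observation is that a weight that localizes in two spatial directions also permits localization in time and in all remaining directions, at bounded extra cost. The resulting certificates have low enough complexity to be synthesized from an optimal number of sensors.

## 2 Problem Formulation and Theoretical Analysis

### 2.1 Problem Formulation

Fix $d\ge2$, a closed cube $X\subset\mathbb R^d$ and times $0<T_0<T$. Put $Q=X\times[0,T_0]$. Unless stated otherwise, $c,C>0$ denote constants that depend only on $d,X,T_0,T$ and may change from line to line.

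The temperature solves $\partial_tu-\nabla^2u=\mu_0$ and vanishes for negative times, where
$$
\mu_0=\sum_{i=1}^s c_i\delta_{q_i},\qquad q_i=(p_i,\tau_i)\in Q,\quad c_i\in\mathbb R .
$$
We call $\mu_0$ *$\Delta$-separated* if
$$
\max\big(|p_i-p_l|,\ |\tau_i-\tau_l|^{1/2}\big)\ge\Delta\qquad(i\ne l).
$$

Let $G(x,t)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, and let $\mathcal M(Q)$ be the space of finite signed Radon measures on $Q$. The snapshot of $\mu\in\mathcal M(Q)$, and its samples on a finite sensor set $\mathcal S$, are
$$
u_\mu(x)=\int_QG(x-p,T-\tau)\,d\mu(p,\tau),\qquad M\mu=(u_\mu(x))_{x\in\mathcal S}.
$$
For real or complex $\gamma$ we write $M^*\gamma(p,\tau)=\sum_{x\in\mathcal S}\gamma_xG(x-p,T-\tau)$. Since $T>T_0$, we have $\|M^*\gamma\|_{C^2(Q)}\le C\|\gamma\|_1$. Our sensors will form the grid
$$
\mathcal S=\Gamma_m^2\times\Gamma_{m'}^{d-2}\subset[-1,1]^d,\qquad \Gamma_m=\{j/m:\ j=-m,\dots,m\}. \tag{1}
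$$
The cube $X$ need not meet $[-1,1]^d$.

A *weight* is a continuous function $w:Q\to(0,\infty)$, and $\|\mu\|_w=\int w\,d|\mu|$. Given $b=M\mu_0+e$ with $\|e\|_\infty\le\epsilon$, we consider the programs
$$
\min\|\mu\|_w\quad\text{subject to}\quad\|M\mu-b\|_\infty\le\epsilon, \tag{$\mathcal P_w$}
$$
$$
\min\|M\mu-b\|_\infty\quad\text{subject to}\quad\|\mu\|_w\le\rho. \tag{$\mathcal P_w^\rho$}
$$
Both have minimizers in $\mathcal M(Q)$ by weak-$*$ compactness. Errors are measured in the norm
$$
\|\nu\|_*=\sup\Big\{\int\psi\,d\nu:\ \|\psi\|_{C^2(Q)}\le1\Big\}.
$$
We say that $(\mathcal S,w)$ *recovers $\mu_0$ with constant $K$* if
$$
\|\mu-\mu_0\|_*\le K\Big(\|M(\mu-\mu_0)\|_\infty+\big(\|\mu\|_w-\|\mu_0\|_w\big)_+\Big)\quad\text{for all }\mu\in\mathcal M(Q). \tag{2}
$$

**Remark 2.1.** Inequality (2) implies soft recovery in space and time. Let $\mu_0$ be $\Delta$-separated with $\Delta\le1$, and let $\mu_*$ solve $(\mathcal P_w)$. Test against a bump $\psi$ of radius $r\le\Delta^2$ with $\psi(q_i)=1$. This gives $|\int\psi\,d\mu_*-c_i|\le CK\epsilon/r^2$. So $\mu_*$ has mass within distance $r$ of $q_i$ as soon as $|c_i|r^2>CK\epsilon$.

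### 2.2 Theoretical Analysis

We begin with a sufficient condition for (2). A *peak system* is a family of bounded functions $g_0,\dots,g_{d+1}\in C^2(\mathbb R^{d+1};\mathbb C)$, with $g_0$ real, such that for some $c_0>0$
$$
g_0(0)=1,\qquad |g_0(U)|\le1-2c_0\min(1,|U|^2),
$$
$$
g_j(0)=0,\qquad \operatorname{Re}\nabla g_j(0)=e_j\qquad(1\le j\le d+1).
$$
Put $C_0=1+\sum_j\sup|g_j|$.

**Proposition 2.2.** *For every peak system there is $\kappa>0$ with the following property. Let $w$ be a smooth weight. Suppose that for each source $q_i$ we are given*

- *a neighborhood $\mathcal U_i$ of $q_i$ in $Q$, with a smooth chart $U$ that maps $\mathcal U_i$ onto a convex subset of the closed unit ball and $q_i$ to $0$;*
- *a smooth real phase $\vartheta_i$ with $\vartheta_i(q_i)=0$;*
- *functions $k_{i,j}=M^*\gamma_{i,j}/w$ with $\gamma_{i,j}\in\mathbb C^{\mathcal S}$, for $0\le j\le d+1$.*

*Assume that for every $i$, with norms taken in the chart of $\mathcal U_i$,*
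$$
\sum_j\|e^{-\mathrm i\vartheta_i}k_{i,j}-g_j\|_{C^2(\mathcal U_i)}+\sum_{l\ne i}\sum_j\|e^{-\mathrm i\vartheta_i}k_{l,j}\|_{C^2(\mathcal U_i)}\le\kappa, \tag{3}
$$
*and that*
$$
\sum_l|k_{l,0}|\le1-c_0,\qquad\sum_{l,j}|k_{l,j}|\le C_0\qquad\text{outside }\bigcup_i\mathcal U_i. \tag{4}
$$
*Let $L\ge1$ bound $\sum_{i,j}\|\gamma_{i,j}\|_1$, $\|1/w\|_{C^1(Q)}$ and the first derivatives of the inverse charts. Then (2) holds with $K=CL^7$, where $C$ may also depend on the peak system.*

The proof is in Appendix A.1.1. It remains to find a weight for which the range of $M^*$ contains arbitrarily narrow peaks.

We first apply the Appell transform. Write $v=T-\tau$ and introduce the coordinates
$$
z=z_0+\frac{p_1+\mathrm ip_2}{2v}\in\mathbb C,\qquad y=\frac{(p_3,\dots,p_d)}{v}\in\mathbb R^{d-2},\qquad\theta=-\frac1v,
$$
where $z_0>0$ is fixed so that $\operatorname{Re}z\ge1$ on $Q$. This map is projective, so it is a diffeomorphism of $Q$ onto a compact convex set $D$. We identify $Q$ with $D$. For $A,B\in\mathbb C$ and $\xi\in\mathbb C^{d-2}$, define a function on $D$ by
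$$
E(A,B,\xi)=\exp\big(Az+B\bar z+\xi\cdot y+(AB+\xi\cdot\xi)\theta\big),
$$
where the dot product is bilinear. Expanding the square in $G$ gives, for a sensor $x=(x_1,x_2,x')$,
$$
G(x-p,v)=G(p,v)\,e^{-z_0x_1}\,E\Big(\frac{x_1-\mathrm ix_2}2,\frac{x_1+\mathrm ix_2}2,\frac{x'}2\Big). \tag{5}
$$
Our weight, with a large parameter $\lambda$, is
$$
w_\lambda=G(p,T-\tau)\,e^{\lambda|z|^2/2}. \tag{6}
$$

Around a point $q=(a,y_0,\theta_0)\in D$ we use the scaled coordinates $U=(Z,\Sigma)\in\mathbb C\times\mathbb R^{d-1}$ and the phase $\vartheta_q$ given by
$$
Z=\sqrt\lambda\,(z-a),\qquad\Sigma=\big(\sqrt\lambda\,(y-y_0),\ \lambda(\theta-\theta_0)\big),\qquad\vartheta_q=\lambda\operatorname{Im}(\bar az).
$$
The Euclidean distance in these coordinates is denoted by $|q-q'|_\lambda$.

Let $\zeta\in\mathbb C$ and $\omega=(\omega',\omega_0)\in\mathbb R^{d-2}\times\mathbb R$ satisfy $|\zeta|,|\omega|\le1$, and choose
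$$
A=\lambda\bar a+\sqrt\lambda\,\zeta,\qquad\xi=\mathrm i\sqrt\lambda\,\omega',\qquad B=\frac\lambda A\big(\mathrm i\omega_0+|\omega'|^2\big). \tag{7}
$$
Then $AB+\xi\cdot\xi=\mathrm i\lambda\omega_0$. Let $W_{q,\zeta,\omega}$ be the multiple of $e^{-\lambda|z|^2/2}E(A,B,\xi)$ that equals $1$ at $q$. Completing the square yields
$$
W_{q,\zeta,\omega}=e^{\mathrm i\vartheta_q}\;e^{-|Z|^2/2+\zeta Z+\mathrm i\omega\cdot\Sigma}\;e^{B(\bar z-\bar a)}. \tag{8}
$$
This identity is the core of the construction. Since $|a|\ge1$, we have $|A|\ge\lambda/2$ for $\lambda\ge4$. Hence $B$ is bounded and the last factor is harmless. The weight localizes in $Z$, while the frequency $\omega$ remains free, so that a superposition over $\omega$ localizes in $\Sigma$.

The functions (8) have large complex parameters, whereas those in (5) come from bounded real sensor positions. The next lemma, proved in Appendix A.1.2, connects the two.

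**Lemma 2.3.** *Let $\lambda\ge C$, and let $\mathcal S$ be the grid (1) with $m\ge C\lambda$ and $m'\ge C\sqrt\lambda$. For all $q,\zeta,\omega$ as above there is $\gamma\in\mathbb C^{\mathcal S}$, depending continuously on $\omega$, with*
$$
\|W_{q,\zeta,\omega}-M^*\gamma/w_\lambda\|_{C^2(D)}\le C\lambda^2e^{-\sqrt\lambda},\qquad\|\gamma\|_1\le\lambda^{C\lambda}.
$$

**Theorem 2.4 (Main Result).** *Let $d\ge2$. There are $C_1,C_2,C_3$, depending only on $d,X,T_0,T$, such that the following holds for $0<\Delta\le1/2$. Let $w=w_\lambda$ with $\lambda=C_1\Delta^{-2}$, and let $\mathcal S$ be the grid (1) with $m\ge C_2\Delta^{-2}$ and $m'\ge C_2\Delta^{-1}$. Then $(\mathcal S,w)$ recovers every $\Delta$-separated $\mu_0$ on $Q$ with constant*
$$
K=\exp\big(C_3\Delta^{-2}\log(1/\Delta)\big).
$$
*In particular, $O(\Delta^{-d-2})$ sensors suffice for the following.*

1. *For $\epsilon=0$, $\mu_0$ is the unique solution of $(\mathcal P_w)$.*
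2. *Every solution $\mu_*$ of $(\mathcal P_w)$ satisfies $\|\mu_*-\mu_0\|_*\le2K\epsilon$.*
3. *For $\rho\ge\|\mu_0\|_w$, every solution $\mu_*$ of $(\mathcal P^\rho_w)$ satisfies $\|\mu_*-\mu_0\|_*\le K(2\epsilon+\rho-\|\mu_0\|_w)$.*

*Proof.* Let $\chi$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{d-1}$. Put
$$
f(\Sigma)=\int\chi(\omega)e^{\mathrm i\omega\cdot\Sigma}\,d\omega.
$$
This is a real Schwartz function with $f(0)=1$ and $|f|<1$ elsewhere. Its Hessian at $0$ is $-\varsigma I$ for some $\varsigma>0$. Hence the Schwartz functions
$$
g_0=e^{-|Z|^2/2}f(\Sigma),\qquad g_1=(e^Z-1)g_0,\qquad g_2=(e^{-\mathrm iZ}-1)g_0,
$$
$$
g_{2+l}=-\varsigma^{-1}e^{-|Z|^2/2}\,\partial_lf(\Sigma)\qquad(1\le l\le d-1)
$$
form a peak system. Each $g_j$ is a sum of at most two integrals
$$
\int\phi(\omega)\,e^{-|Z|^2/2+\zeta Z+\mathrm i\omega\cdot\Sigma}\,d\omega,
$$
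with $\zeta\in\{0,1,-\mathrm i\}$ and fixed smooth functions $\phi$ supported in the unit ball. Define $k_{q,j}$ by replacing the exponential in these integrals with the approximant of $W_{q,\zeta,\omega}$ from Lemma 2.3. Then $k_{q,j}=M^*\gamma_{q,j}/w$ with $\|\gamma_{q,j}\|_1\le\lambda^{C\lambda}$.

We claim that on $D$, for all derivatives of order $|\alpha|\le2$,
$$
\big|\partial_U^\alpha\big(e^{-\mathrm i\vartheta_q}k_{q,j}-g_j\big)\big|\le C\lambda^{-1/2}(1+|U|)^{-d-4}. \tag{9}
$$
There are two errors to consider. By (8), the first consists of terms
$$
e^{-|Z|^2/2+\zeta Z}\int\phi(\omega)\,e^{\mathrm i\omega\cdot\Sigma}\big(e^{B\bar Z/\sqrt\lambda}-1\big)\,d\omega.
$$
Here $B$ is a polynomial in $\omega$ with bounded coefficients, and $|Z|\le C\sqrt\lambda$ on $D$. So the bracket, and each of its derivatives of fixed order in $\omega$ and $Z$, is $O((1+|Z|)/\sqrt\lambda)$. Integration by parts in $\omega$ gives decay of any order in $\Sigma$, and the Gaussian gives decay in $Z$.

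The second error comes from Lemma 2.3. Since $|\nabla_U\vartheta_q|\le C\sqrt\lambda$, it contributes at most $C\lambda^3e^{-\sqrt\lambda}$. This is admissible because $|U|\le C\lambda$ on $D$. Thus (9) holds.

Now let $\mu_0$ be $\Delta$-separated. The inverse Appell map is Lipschitz, and $\tau$ depends only on $\theta$. Therefore
$$
\sqrt\lambda\,|p_i-p_l|+\lambda|\tau_i-\tau_l|\le C|q_i-q_l|_\lambda .
$$
For $C_1\ge1$, the sources thus have mutual distances at least $R=c\sqrt{C_1}$ in $|\cdot|_\lambda$. If $q_i$ is a source nearest to a point $q\in D$, then all others are at least $R/2$ away from $q$. Counting in dyadic shells of $\mathbb R^{d+1}$ gives
$$
\sum_{l\ne i}|q_l-q|_\lambda^{-d-2}\le CR^{-d-2}. \tag{10}
$$

We apply Proposition 2.2 with $\mathcal U_i=\{q\in D:|q-q_i|_\lambda\le1\}$, $\vartheta_i=\vartheta_{q_i}$ and $k_{i,j}=k_{q_i,j}$. The individual phases oscillate rapidly. However, the difference $\vartheta_l-\vartheta_i$ is affine in $U$, with gradient of length at most $|q_l-q_i|_\lambda$. By (9) and the decay of the $g_j$,
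$$
\|e^{-\mathrm i\vartheta_i}k_{l,j}\|_{C^2(\mathcal U_i)}\le C(1+|q_l-q_i|_\lambda)^{-d-2}.
$$
By (9) and (10), the left side of (3) is at most $\kappa':=C(\lambda^{-1/2}+R^{-d-2})$. Likewise, outside $\bigcup_i\mathcal U_i$,
$$
\sum_l|k_{l,0}|\le1-2c_0+\kappa',\qquad\sum_{l,j}|k_{l,j}|\le C_0-1+\kappa'.
$$
So (3) and (4) hold if $C_1$ is large. We then choose $C_2$ so that Lemma 2.3 applies.

Finally, $s\le C\Delta^{-d-2}$, and $\|1/w\|_{C^1}$ and the derivatives of the inverse charts are bounded. We may therefore take $L=\lambda^{C\lambda}$, which gives the stated $K$. Statements 1–3 follow from (2), since $\mu_0$ is feasible for both programs. $\square$

**Remark 2.5.** The sensor count is linear in the largest number of sources that the class allows. It does not decrease when fewer sources are present. In the language of mixtures, the theorem resolves signed sums of isotropic Gaussians with unknown centers and variances at any prescribed separation, however many components there are.

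### 2.3 Inhomogeneous Media

Let $\mathcal N$ be a closed connected smooth Riemannian manifold. We now take $Q=\mathcal N\times[0,T_0]$, replace $G(x-p,t)$ by the heat kernel of $\mathcal N$, and replace $|p_i-p_l|$ by the geodesic distance. The Appell transform is no longer available, but a weight that is strongly convex in time can take the place of (6).

**Theorem 2.6.** *Let $\dim\mathcal N\ge2$, let $T>T_0$, and let $\mathcal O\subset\mathcal N$ be open and nonempty. For every $\Delta>0$ there are a finite set $\mathcal S\subset\mathcal O$, a weight $w$ depending only on $\tau$, and $K<\infty$, such that $(\mathcal S,w)$ recovers every $\Delta$-separated $\mu_0$ with constant $K$.*

The proof is in Appendix A.2. We claim no bounds on $|\mathcal S|$ or $K$ in this setting.

## 3 Limits of Recovery

We return to the Euclidean setting of Section 2.1.

### 3.1 Number of Sensors and Noise Amplification

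**Theorem 3.1.** *There is $c>0$ such that the following holds for all sufficiently small $\Delta$.*

*(a) Given fewer than $c\Delta^{-d-2}$ real linear functionals on $\mathcal M(Q)$, there are two different nonnegative $\Delta$-separated measures on which they all agree.*

*(b) There are different nonnegative $\Delta$-separated measures $\mu,\mu_0$ with*
$$
\|\mu-\mu_0\|_*\ge\exp\big(c\Delta^{-2}\log(1/\Delta)\big)\sup_{x\in[-1,1]^d}|u_\mu(x)-u_{\mu_0}(x)|. \tag{11}
$$

*(c) For every weight $w$, there are a $\Delta$-separated $\mu_0$ with two atoms of opposite signs and a measure $\mu\ne\mu_0$ such that $\|\mu\|_w\le\|\mu_0\|_w$ and (11) holds.*

*Proof.* The box $Q$ contains a lattice of at least $c\Delta^{-d-2}$ points with spacing $\Delta$ in space and $\Delta^2$ in time. Fewer functionals annihilate some nonzero measure on this lattice. Its positive and negative parts prove (a).

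For (b) and (c), fix $p\in X$ and a weight $w$. Let $\tau_k=k\Delta^2$ for $1\le k\le n=\lfloor T_0\Delta^{-2}\rfloor$, and put
$$
t_k=\frac1{T-\tau_k},\qquad w_k=w(p,\tau_k)\Big(\frac{4\pi}{t_k}\Big)^{d/2},\qquad N=\lfloor n/2\rfloor-2.
$$
To $\alpha\in\mathbb R^n$ we associate the measure $\nu=\sum_k\alpha_k(4\pi/t_k)^{d/2}\delta_{(p,\tau_k)}$. It satisfies
$$
u_\nu(x)=\sum_k\alpha_ke^{-t_k|x-p|^2/4},\qquad\|\nu\|_w=\sum_kw_k|\alpha_k|.
$$

Consider a monic polynomial of degree $N$ that minimizes $\max_k|P(t_k)|/w_k$, and rescale it so that this maximum is $1$. By Chebyshev's alternation theorem, $P(t_k)=\pm w_k$ with alternating signs on a set $Y$ of $N+1$ indices. The remaining indices number at least $N+3$ and fall into at most $N+2$ gaps. So some adjacent pair $k,k+1$ lies outside $Y$.

The first or the last element of $Y\cup\{k,k+1\}$ belongs to $Y$. Remove one such element and call the resulting set $J$, so that $|J|=N+2$. Set
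$$
\alpha_j=\prod_{l\in J\setminus\{j\}}(t_j-t_l)^{-1}\quad(j\in J),\qquad\alpha_j=0\quad(j\notin J).
$$
These are the coefficients of a divided difference. They annihilate all polynomials of degree at most $N$, and they alternate in sign along $J$. Omitting an adjacent pair preserves alternation, so $\alpha_jP(t_j)$ has constant sign on $J\cap Y$. From $\sum_j\alpha_jP(t_j)=0$ we obtain
$$
\sum_{j\in J\cap Y}w_j|\alpha_j|\le w_k|\alpha_k|+w_{k+1}|\alpha_{k+1}|. \tag{12}
$$

Taylor's theorem in the variable $t$ gives $|u_\nu|\le\|\alpha\|_1C^{N+1}/(N+1)!$ on $[-1,1]^d$. Testing against disjoint bumps in $\tau$ of width $\Delta^2$, with the signs of $\alpha$, gives $\|\nu\|_*\ge c\Delta^4\|\alpha\|_1$. As $N\ge c\Delta^{-2}$, inequality (11) holds whenever $\mu_0-\mu=\nu$.

For (b), take the positive and negative parts of $\nu$. For (c), let $\mu_0$ be the part of $\nu$ carried by $k,k+1$, let $\mu=\mu_0-\nu$, and use (12). $\square$

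Part (b) applies to every decoder. Given the average of the two snapshots, it must err by at least $\frac12\|\mu-\mu_0\|_*$ on one of the two sources, even if it sees the whole sensor cube. Parts (a) and (b) are worst-case statements over all separated configurations, and do not exclude better nonconvex methods for small $s$. Part (c) shows that no choice of weight improves the order of $\log K$, even for $s=2$.

### 3.2 The Role of the Weight and of the Separation

For a common known release time, positivity makes separation unnecessary [3, 4, 5]. This is no longer so for unknown times.

**Proposition 3.2.** *(a) Let $w=1$, let $\epsilon=0$, and let $\mathcal S$ be any finite set. If $\mu_0$ has a nonzero atom in the interior of $Q$, then $\mu_0$ does not solve $(\mathcal P_w)$.*

*(b) For every weight $w$ there are positive measures $\mu_0\ne\mu$ on $Q$ such that $\mu_0$ consists of at most $d+2$ atoms, $u_\mu=u_{\mu_0}$ on all of $\mathbb R^d$, and $\|\mu\|_w\le\|\mu_0\|_w$.*

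*Proof.* Write $\mathcal L=\partial_\tau+\nabla^2$. We use the mean value property of the heat equation [21, §2.3], with time reversed. For $q=(p,\tau)$ and $r>0$, the density $|x-p|^2/(4r^d(t-\tau)^2)$ on the heat ball
$$
\{(x,t):\ t>\tau,\ G(x-p,t-\tau)\ge r^{-d}\}
$$
defines a probability measure $\pi_{q,r}$. If $h$ is smooth near the closure of this ball and $\mathcal Lh\le0$, then $h(q)\ge\int h\,d\pi_{q,r}$, with equality if $\mathcal Lh=0$.

(a) Suppose that $\mu_0$ is a solution. Apply the Hahn–Banach theorem to the quotient norm on the finite-dimensional range of $M$. This gives $h=M^*\gamma$ with $|h|\le1$ on $Q$ and $\int h\,d\mu_0=\|\mu_0\|_w$. Then $|h|=1$ at the interior atom, so $h=\pm1$ on a small heat ball. But $h$ is real analytic on $\mathbb R^d\times(-\infty,T)$ and vanishes at spatial infinity, a contradiction.

(b) Fix a closed box $Q_1$ in the interior of $Q$. For measures on $Q_1$, write $\mu\sim\mu'$ if they give equal integrals to every smooth $h$ with $\mathcal Lh=0$ near $Q_1$. Such a pair has equal snapshots, and so do all its small translates.

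Suppose that (b) fails. Then
$$
\int w\,d\mu_0<\int w\,d\mu \tag{13}
$$
whenever $\mu_0\sim\mu$ are distinct and positive and $\mu_0$ consists of at most $d+2$ atoms. This also holds for small translates of $w$. After mollifying, we may thus assume that $w$ is smooth on $Q_1$.

Applying (13) to $\delta_q\sim\pi_{q,r}$ shows that $\mathcal Lw>0$ at some interior point of $Q_1$. Take this point as the origin. Choose a measure $\pi=\pi_{q_0,r_0}$ on $Q_1$ whose density is bounded below on a neighborhood $V$ of the origin.

Let $\nu_r$ be the uniform probability measure on the $d+1$ vertices of a centered regular simplex of radius $r$ at time $0$. Let $q_r=(0,-r^2/2d)$. For smooth $h$,
$$
\int h\,d\nu_r-h(q_r)=\frac{r^2}{2d}\,\mathcal Lh(0)+O(r^3), \tag{14}
$$
with a remainder controlled by the $C^3$ norm of $h$ near the origin. If $\mathcal Lh=0$, interior estimates [21, §2.3] bound the left side by $Cr^3\|h\|_{L^1(V)}$. By Hahn–Banach, $\nu_r\sim\delta_{q_r}+f_r$ for a density $f_r$ on $V$ with $|f_r|\le Cr^3$. For a large $C'$ independent of $r$, the measures
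$$
\mu_0=\nu_r+C'r^3\delta_{q_0},\qquad\mu=\delta_{q_r}+f_r+C'r^3\pi
$$
are therefore positive, distinct and equivalent for small $r$. By (14),
$$
\int w\,d(\mu_0-\mu)=\frac{r^2}{2d}\mathcal Lw(0)+O(r^3)>0
$$
for small $r$. This contradicts (13). $\square$

## 4 Conclusion

In dimension at least two, a weighted TV program reads the positions, amplitudes and release times of separated heat sources off a single snapshot. In Euclidean space, its sensor count and the exponent of its noise amplification are optimal up to constant factors, in the worst case over the separated class.

We have not optimized the constants or tested the method numerically. The weight (6) has an exponentially large dynamic range, so an implementation at fine resolution will need high precision. The case $d=1$, domains with boundary, and sharp bounds in inhomogeneous media are not treated here.

## A Appendix

We first supply the proofs behind Theorem 2.4, and then prove Theorem 2.6.

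### A.1 Results Needed for the Proof of the Main Result

#### A.1.1 Proof of Proposition 2.2

Consider coefficient vectors $\beta=(\beta_{l,j})$ with $\beta_{l,0}\in\mathbb C$ and $\beta_{l,j}\in\mathbb R$ for $j\ge1$. Put $\eta_\beta=\sum_{l,j}\beta_{l,j}k_{l,j}$, and define the real-linear map
$$
J\beta=\Big(\eta_\beta(q_i),\ \operatorname{Re}\nabla_U(e^{-\mathrm i\vartheta_i}\eta_\beta)(q_i)\Big)_{i=1}^s .
$$
Since $g_0$ is maximal at $0$, we have $\nabla g_0(0)=0$. Thus (3) gives $\|J\beta-\beta\|_\infty\le\kappa\|\beta\|_\infty$. For $\kappa\le1/2$, every real vector $\alpha$ has a preimage $\beta$, and
$$
\|\beta\|_\infty\le2\|\alpha\|_\infty,\qquad\|\beta-\alpha\|_\infty\le2\kappa\|\alpha\|_\infty.
$$
Set $h_\alpha=w\operatorname{Re}\eta_\beta$. Then $h_\alpha=M^*\gamma$ for a real $\gamma$ with $\|\gamma\|_1\le2L\|\alpha\|_\infty$. Because $\eta_\beta(q_i)$ is real, the derivative of the phase contributes nothing to the real part in $J$. Hence the block $\alpha_i$ is exactly the value and the $U$-gradient of $h_\alpha/w$ at $q_i$.

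*The certificate.* Take $\alpha_i=(\sigma_i,0)$ with $\sigma_i=\pm1$ and $\sigma_ic_i=|c_i|$. On $\mathcal U_i$ we have
$$
\sigma_ie^{-\mathrm i\vartheta_i}\eta_\beta=g_0+r,\qquad\|r\|_{C^2}\le C\kappa,\quad r(0)=0,\quad\operatorname{Re}\nabla r(0)=0.
$$
By convexity of the chart image, $|\operatorname{Re}r|\le C\kappa|U|^2$ and $|\operatorname{Im}r|\le C\kappa|U|$. For small $\kappa$ it follows that
$$
|\eta_\beta|^2\le(1-c_0|U|^2)^2+C\kappa^2|U|^2\le1-\tfrac12c_0|U|^2 .
$$
Outside the sets $\mathcal U_i$, condition (4) gives $|\eta_\beta|\le1-c_0+2\kappa C_0\le1-c_0/2$.

Let $\varrho(q)$ be the distance from $q$ to $\{q_1,\dots,q_s\}$. We have $w\ge1/L$, and $\varrho\le CL|U|$ on $\mathcal U_i$. So $h=h_\alpha$ satisfies
$$
w-|h|\ge cL^{-3}\varrho^2\quad\text{on }Q,\qquad\int h\,d\mu_0=\|\mu_0\|_w .
$$
Denote the bracket on the right of (2) by $\mathcal E$. For any $\mu\in\mathcal M(Q)$,
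$$
cL^{-3}\int\varrho^2\,d|\mu|\le\|\mu\|_w-\int h\,d\mu=\|\mu\|_w-\|\mu_0\|_w-\int h\,d(\mu-\mu_0)\le2L\mathcal E. \tag{15}
$$

*Test functions.* Let $\|\psi\|_{C^2(Q)}\le1$, and let $\alpha$ now collect the values and $U$-gradients of $\psi/w$ at the sources. Then $\|\alpha\|_\infty\le CL^2$, so $h_\alpha=M^*\gamma$ with $\|\gamma\|_1\le CL^3$. The difference $\psi-h_\alpha$ vanishes with its gradient at each source. Hence $|\psi-h_\alpha|\le CL^3\varrho^2$. Together with (15),
$$
\Big|\int\psi\,d(\mu-\mu_0)\Big|\le\|\gamma\|_1\|M(\mu-\mu_0)\|_\infty+CL^3\int\varrho^2\,d|\mu|\le CL^7\mathcal E.\qquad\square
$$

The same proof applies to $Q=\mathcal N\times[0,T_0]$, with Taylor's theorem along minimizing geodesics.

#### A.1.2 Approximating Complex Exponentials with Gaussians

If $m\ge N$, then $\Gamma_m$ contains $N$ equispaced points of $[0,1]$ with spacing $\lfloor m/N\rfloor/m\ge1/(2N)$. Let $I_N$ denote tensor-product polynomial interpolation at these nodes in $k$ variables, and let $\ell_\nu$ be the Lagrange basis.

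**Lemma A.1.** *Let $F$ be an entire function on $\mathbb C^k$ with values in a Banach space. If $r\ge1$, $R\ge8r$ and $|x|_\infty\le r$, then*
$$
\|F(x)-I_NF(x)\|\le C_k\Big(\frac{3r}R\Big)^N\sup_{|t|_\infty\le R}\|F(t)\|,\qquad\sum_\nu|\ell_\nu(x)|\le(8er)^{kN}.
$$

*Proof.* Let $\Pi$ be the monic node polynomial. Hermite's formula, applied in each variable, gives
$$
I_NF(x)=\frac1{(2\pi\mathrm i)^k}\oint_{|t_1|=\dots=|t_k|=R}F(t)\prod_{j=1}^k\frac{1-\Pi(x_j)/\Pi(t_j)}{t_j-x_j}\,dt.
$$
Here $|\Pi(x_j)/\Pi(t_j)|\le((r+1)/(R-1))^N\le(3r/R)^N$. Comparison with Cauchy's formula proves the first bound. In one variable,
$$
\sum_\nu|\ell_\nu(x)|\le\sum_{\nu=0}^{N-1}\frac{(4rN)^{N-1}}{\nu!\,(N-1-\nu)!}=\frac{(8rN)^{N-1}}{(N-1)!}\le(8er)^N.
$$
Taking products gives the second bound. $\square$

We first treat the two distinguished directions. The point is that $AB=O(\lambda)$, although $A$ alone has size $\lambda$. This keeps the necessary degree linear in $\lambda$.

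**Lemma A.2.** *For every $H\ge1$ there is $C$ such that the following holds if $\lambda\ge C$, $m\ge C\lambda$, $|A|\le H\lambda$ and $|B|\le H$. There are coefficients $\gamma_x$, polynomial in $A$ and $B$, with $\|\gamma\|_1\le\lambda^{C\lambda}$ and*
$$
\Big\|E(A,B,0)-\sum_{x\in\Gamma_m^2}\gamma_x\,E\Big(\frac{x_1-\mathrm ix_2}2,\frac{x_1+\mathrm ix_2}2,0\Big)\Big\|_{C^2(D)}\le e^{-\lambda}.
$$

*Proof.* Constants may depend on $H$. The map $F(A',B')=E(A',B',0)$ is entire with values in $C^2(D)$, and
$$
\|F(A',B')\|\le\exp\big(C(1+|A'|+|B'|+|A'B'|)\big).
$$
Let $F_{jl}$ be its Taylor coefficients at the origin. Cauchy's estimate on the bidisc of radii $2H\lambda$ and $2H$ gives $\|F_{jl}A^jB^l\|\le2^{-j-l}e^{C\lambda}$. Define a linear operation on entire functions by
$$
\Lambda(\Phi)=\sum_{j+l\le n}\Phi_{jl}A^jB^l,\qquad n=\lceil C'\lambda\rceil .
$$
For large $C'$ we have $\|F(A,B)-\Lambda(F)\|\le e^{-\lambda}/2$. Cauchy's estimate on the unit bidisc also gives
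$$
\|\Lambda(\Phi)\|\le(n+1)^2(H\lambda)^n\sup_{|A'|,|B'|\le1}\|\Phi\|\le\lambda^{C''\lambda}\sup_{|A'|,|B'|\le1}\|\Phi\|. \tag{16}
$$

Now regard $F$ as a function of $x_1=A'+B'$ and $x_2=\mathrm i(A'-B')$. The unit bidisc lies in $\{|x|_\infty\le2\}$, and $\|F\|\le e^{CN}$ for $|x|_\infty\le\sqrt N$. Apply Lemma A.1 with $r=2$, $R=\sqrt N$ and $N=\lceil4(C''+1)\lambda\rceil$. With (16), for large $\lambda$,
$$
\|\Lambda(F)-\Lambda(I_NF)\|\le\lambda^{C''\lambda}\,C^NN^{-N/2}\le e^{-\lambda}/2 .
$$
Finally, $\Lambda(I_NF)$ is a combination of the values of $F$ at the nodes, with coefficients $\Lambda(\ell_\nu)$. By (16) and Lemma A.1, their absolute values sum to at most $N^2\lambda^{C''\lambda}(16e)^{2N}\le\lambda^{C\lambda}$. $\square$

*Proof of Lemma 2.3.* Let $A,B,\xi$ be as in (7), and write
$$
W=W_{q,\zeta,\omega}=\varkappa\,e^{-\lambda|z|^2/2}E(A,B,\xi).
$$
The normalization $W(q)=1$ gives $|\varkappa|\le\exp(-\lambda|a|^2/2+\sqrt\lambda|a|+C)\le C$. If $d=2$, the claim follows from Lemma A.2 and (5).

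Let $d\ge3$. We interpolate in the remaining directions while keeping the time frequency $\mathrm i\lambda\omega_0$ fixed, which is why $O(\sqrt\lambda)$ nodes per direction will suffice. For $x'\in\mathbb C^{d-2}$ put
$$
B(x')=\frac{\mathrm i\lambda\omega_0-x'\cdot x'/4}{A},\qquad F(x')=e^{B(x')\bar z+x'\cdot y/2},\qquad P=\varkappa\,e^{-\lambda|z|^2/2+Az+\mathrm i\lambda\omega_0\theta}.
$$
Then $W=P\,F(2\xi)$. By (8), $|P|\le Ce^{-|Z|^2/2+|Z|}\le C$, and hence $\|P\|_{C^2(D)}\le C\lambda^2$.

For $|x'|_\infty\le16\sqrt\lambda$ we have $|B(x')|\le C$ and $\|F(x')\|_{C^2(D)}\le e^{C\sqrt\lambda}$. Apply Lemma A.1 with $r=2\sqrt\lambda$, $R=16\sqrt\lambda$ and $N=\lceil C'\sqrt\lambda\rceil$ for a large $C'$. With sums over the nodes $x'\in\Gamma_{m'}^{d-2}$, we obtain
$$
\Big\|W-\sum_{x'}\ell_{x'}(2\xi)\,P\,F(x')\Big\|_{C^2(D)}\le C\lambda^2e^{-\sqrt\lambda},\qquad\sum_{x'}|\ell_{x'}(2\xi)|\le\lambda^{C\sqrt\lambda}.
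$$
For each node,
$$
P\,F(x')=\varkappa\,e^{-\lambda|z|^2/2}\,E(A,B(x'),0)\,E(0,0,x'/2).
$$
Replace $E(A,B(x'),0)$ by its approximant from Lemma A.2. By (5), the resulting sum has the form $M^*\gamma/w_\lambda$ with $\|\gamma\|_1\le\lambda^{C\lambda}$. The additional error is at most $C\lambda^{2+C\sqrt\lambda}e^{-\lambda}$, which is below $e^{-\sqrt\lambda}$ for large $\lambda$. All coefficients are continuous in $\omega$. $\square$

### A.2 Extension to Closed Manifolds

*Proof of Theorem 2.6.* Let $d=\dim\mathcal N$, and let $(\varphi_k)$ be a real orthonormal basis with $-\nabla^2\varphi_k=\omega_k^2\varphi_k$, $\omega_k\ge0$. Let $\mathcal B(r)$ be the average of $e^{\mathrm ir\xi_1}$ over $\xi\in S^{d-1}$. Since $d\ge2$, we have $|\mathcal B(r)|<1$ for $r>0$ and $\mathcal B(r)\to0$ as $r\to\infty$. Also $\mathcal B(r)=1-r^2/2d+O(r^4)$.

We use the pointwise Weyl law ([22, Thm. 4.4]; see [23] for the form with the geodesic distance). Uniformly in $x,y\in\mathcal N$, as $\omega\to\infty$,
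$$
\sum_{\omega_k\le\omega}\varphi_k(x)\varphi_k(y)=2c_d\int_0^\omega t^{d-1}\mathcal B\big(t\operatorname{dist}(x,y)\big)\,dt+O(\omega^{d-1}),\qquad c_d=\frac{|S^{d-1}|}{2(2\pi)^d}. \tag{17}
$$
Away from the diagonal, this says that the left side is $O(\omega^{d-1})$.

*The weight.* For a large parameter $\sigma$, set
$$
\Omega(\tau)=\sigma^2e^{\sigma^2\tau},\qquad w(\tau)=\exp\big(\Omega(\tau)^2/2\sigma^2\big).
$$
Below, $o(1)$ refers to $\sigma\to\infty$ and is uniform in all points. Fix $q=(p,\tau_0)\in Q$, and write
$$
\Omega=\Omega(\tau_0),\qquad\varepsilon=\frac\sigma\Omega\le\frac1\sigma,\qquad\Theta=\sigma\Omega(\tau-\tau_0),\qquad\xi_k=\frac{\omega_k^2-\Omega^2}{\sigma\Omega}.
$$
A direct computation gives
$$
\frac{w(\tau_0)}{w(\tau)}\,e^{\omega_k^2(\tau-\tau_0)}=e^{\xi_k\Theta-V(\Theta)},\qquad V(\Theta)=\frac{e^{2\varepsilon\Theta}-1-2\varepsilon\Theta}{2\varepsilon^2}. \tag{18}
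$$
The function $V$ is convex and tends to $\Theta^2$ locally uniformly. Hence $V\ge4|\Theta|-C$ on $\mathbb R$ for large $\sigma$. Its derivatives of any fixed positive order are $O((1+|\Theta|)e^{2|\Theta|/\sigma})$.

*The peaks.* For fixed $\phi\in C_c^\infty(-1,1)$ put $\tilde\phi(\Theta)=\int\phi(\xi)e^{\xi\Theta}d\xi$ and
$$
F_\phi(x,y,\Theta)=\frac{e^{-V(\Theta)}}{c_d\,\sigma\,\Omega^{d-1}}\sum_k\phi(\xi_k)\,e^{\xi_k\Theta}\,\varphi_k(x)\varphi_k(y).
$$
Write the sum as a Stieltjes integral and insert (17). After integration by parts, the remainder contributes $O(\sigma^{-1}(1+|\Theta|)e^{|\Theta|-V})$. In the main term, substitute $t=\Omega\sqrt{1+\varepsilon\xi}$. We have $\mathcal B(tr)-\mathcal B(\Omega r)=o(1)$ uniformly in $r\ge0$, because $t/\Omega\to1$ and $\mathcal B$ is continuous and vanishes at infinity. Therefore
$$
F_\phi=e^{-\Theta^2}\,\tilde\phi(\Theta)\,\mathcal B\big(\Omega\operatorname{dist}(x,y)\big)+o(1). \tag{19}
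$$

Measure spatial derivatives at the scale $1/\Omega$. Applying $-\Omega^{-2}\nabla^2$ in $x$ or in $y$ multiplies $\phi$ by $1+\varepsilon\xi$. Differentiating the sum in $\Theta$ multiplies $\phi$ by $\xi$. The same estimate applies to these modified sums. Interior elliptic estimates on balls of radius $1/\Omega$ in $\mathcal N\times\mathcal N$ then show that
$$
\text{all scaled derivatives of }F_\phi\text{ of order at most }4\text{ are }O(e^{-|\Theta|}). \tag{20}
$$
By interpolation between $C^0$ and $C^4$, (19) holds in $C^3$ on bounded sets of scaled normal coordinates around $p$.

Let $\chi\in C_c^\infty(-1,1)$ be an even probability density. With $y_1,\dots,y_d$ normal coordinates at $p$, define
$$
k_{q,0}=F_\chi\big|_{y=p},\qquad k_{q,j}=\frac d\Omega\,\partial_{y_j}F_\chi\big|_{y=p}\quad(1\le j\le d),\qquad k_{q,d+1}=\frac{F_{\xi\chi}\big|_{y=p}}{\int\xi^2\chi\,d\xi}.
$$
In the chart $U=(Y,\Theta)$ with $Y=\Omega\exp_p^{-1}x$, these converge locally in $C^2$ to
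$$
g_0=\mathcal B(|Y|)\,e^{-\Theta^2}\tilde\chi(\Theta),\qquad g_j=-d\,\partial_{Y_j}g_0,\qquad g_{d+1}=\mathcal B(|Y|)\,e^{-\Theta^2}\frac{\tilde\chi'(\Theta)}{\tilde\chi''(0)}.
$$
Since $0<\tilde\chi(\Theta)\le\cosh\Theta\le e^{\Theta^2/2}$, this is a peak system.

*Interaction of the peaks.* We check (3) and (4) with zero phases and $\mathcal U_i=\{|U|\le1\}\cap Q$. The number of sources is bounded in terms of $\Delta$, independently of $\sigma$. Use the parabolic distance $\max(\operatorname{dist}(p,p'),|\tau-\tau'|^{1/2})$. Every point of $Q$ is at distance at least $\Delta/2$ from all sources but at most one. For large $\sigma$, the exceptional source on $\mathcal U_i$ is $q_i$.

At a point at distance at least $\Delta/2$ from $q_l$, either $\Omega(\tau_l)\operatorname{dist}(x,p_l)\ge\sigma^2\Delta/2$ or $|\Theta_l|\ge\sigma^3\Delta^2/4$. So the main term of (19) is $o(1)$ on a scaled unit neighborhood. By (20) and interpolation, $k_{q_l,j}$ and its scaled derivatives up to order two are $o(1)\,e^{-|\Theta_l|/2}$ there. On $\mathcal U_i$, passing from the scale of $q_l$ to that of $q_i$ costs a factor $\Omega(\tau_l)/\Omega(\tau_i)\le Ce^{|\Theta_l|/\sigma}$ per derivative, which this decay absorbs. Hence the left side of (3) is $o(1)$.

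Next, (19), (20) and interpolation show that the functions $k_{q,j}$ are arbitrarily small outside a sufficiently large scaled ball around $q$, once $\sigma$ is large. On that ball they converge uniformly to the $g_j$. Outside $\bigcup_i\mathcal U_i$, the two sums in (4) are thus at most $1-2c_0+o(1)$ and $C_0-1+o(1)$. We fix $\sigma$ so that (3) and (4) hold with a margin, uniformly over all $\Delta$-separated configurations.

*Finitely many sensors.* By (18), all functions $wk_{q,j}$ lie in a bounded subset of the span of finitely many modes $e^{\omega_k^2\tau}\varphi_k$. It suffices to approximate each of these modes arbitrarily well in $C^2(Q)$ by finite combinations of the sensor functions belonging to points of $\mathcal O$.

Let $\nu$ be a continuous functional on $C^2(Q)$ that annihilates all these sensor functions. The numbers $a_k=\nu(e^{-\omega_k^2(T-\tau)}\varphi_k)$ are $O(e^{-c\omega_k^2})$, and $\sum_ka_k\varphi_k$ vanishes on $\mathcal O$. Following the elliptic lifting idea of [24], consider
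$$
\sum_ka_k\,\frac{\sinh(\omega_kr)}{\omega_k}\,\varphi_k(x),
$$
where the fraction means $r$ if $\omega_k=0$. This function is harmonic on $\mathcal N\times\mathbb R$ and has zero Cauchy data on $\mathcal O\times\{0\}$. It therefore vanishes to infinite order there, and so identically by unique continuation [25]. Thus all $a_k$ vanish, that is, $\nu$ annihilates every mode.

The Hahn–Banach theorem now gives the required approximations, with one finite set $\mathcal S\subset\mathcal O$ and uniformly bounded coefficients. Conditions (3) and (4) persist, and Proposition 2.2 completes the proof. $\square$
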